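# A Short Proof of the Error Bound for Detecting Central Nodes from Low-rank Excited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the bound of He and Wai on estimating eigen-centrality by principal component analysis (PCA) of low pass graph signals. The proof has two steps. The bias is read off from the equation defining a singular vector. The sampling error is controlled by comparing the PCA estimate with its mirror image. No matrix perturbation theorem is used. Under the original hypotheses, we obtain the full bound established by the original argument, and improve it by a factor $\sqrt2$ whenever it is non-trivial. The original statement omits a factor $\sqrt2$ that its proof produces. We prove that stronger statement too, except on one interval of noise levels, where we show it to be false. The first step also gives guarantees for the two-stage estimator designed for general low pass filters.

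**Index Terms:** graph signal processing, eigen-centrality, low pass graph filter, eigenvector perturbation

## I. Introduction

The eigen-centrality of a network is the top eigenvector of its adjacency matrix. When the edges are unobserved, it has to be inferred from signals on the nodes. For filtered white noise, this was analyzed by Roddenberry and Segarra [1]. He and Wai [2], [3] allowed the excitation to have low rank, in which case PCA is biased even with unlimited data. Their main estimate, [3, Lemma 1], bounds the error by a bias term plus a sampling term. Their other two bounds on the centrality error, [3, Corollary 1 and Lemma 3], are derived from it.

The proof in [3] passes from vectors to orthogonal projectors and then imports two propositions on $K$-dimensional subspaces from the work of Wai et al. on community detection [4]. The first computes the distance between two projectors. The second rests on the Davis–Kahan $\sin\theta$ theorem [5]. We replace this chain by a direct argument.

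The ingredients of our argument have classical antecedents. The bias step is the one-step estimate for the power method [6, Sec. 8.2], applied to a suitable starting vector. Comparing Rayleigh quotients is a standard way to bound the sine of an eigenvector's rotation angle; see [7], and [8] for related bounds. The usual sine bounds, however, do not give the constant stated in [3]. That constant can be deduced from the sharp double-angle estimate of Davis [9] and Davis and Kahan [5], so we claim no novelty for the perturbation inequality itself.

The closest argument we know is the treatment of that estimate by Seelmann [10]. It proves a $\sin2\theta$ inequality, either by reflecting in the perturbed eigenspace as in [5, Sec. 7] or through a Riccati equation. It then excludes $\theta>\pi/4$ by a continuity argument. We reflect instead in a line just beyond the claimed error bound. A single comparison of two Rayleigh quotients then does both jobs.

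**Contributions.**

- We prove the PCA error bound from the definitions of singular vector and top eigenvector, with improved constants.
- We determine exactly the noise levels at which the inequality printed in [3, Lemma 1] holds for all models.
- We prove the inequality of [3, Lemma 3] under a non-degeneracy condition, show that it can fail otherwise, and give a substitute that also covers the degenerate case.

**Organization.** Section II recalls the model. Section III states the main result, and Section IV applies it to general low pass filters. The complete proof of the main result is Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For non-zero $x,y$, the angle between the lines they span is $\angle(x,y)\in[0,\pi/2]$. For unit vectors, put $d(x,y)=\min\{\|x-y\|,\|x+y\|\}$. Choosing signs shows that $d$ obeys the triangle inequality. With $\theta=\angle(x,y)$, we have

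$$
d(x,y)=2\sin(\theta/2)\le\min\{\sqrt2,\ \tan\theta\}. \tag{1}
$$

## II. Graph Signal Model

We use the model of [3]. A connected undirected graph on $n\ge2$ nodes has weighted adjacency matrix $A=V\Lambda V^\top$, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Its eigen-centrality is $c_{\sf eig}=v_1$, and we set $V_{n-1}=[v_2\ \cdots\ v_n]$. The observations are

$$
y_\ell=\mathcal H(A)Bz_\ell+w_\ell,\qquad \ell=1,\dots,m.
$$

Here $\mathcal H(A)=Vh(\Lambda)V^\top$ is a graph filter, $B\in\mathbb R^{n\times k}$ is the basis of the excitation, $z_\ell\in\mathbb R^k$ is latent, and $w_\ell\sim\mathcal N(0,\sigma^2I)$ is independent noise.

**Assumption 1.** The filter is low pass, meaning that $h(\lambda_1)\ne0$ and
$$
\eta:=\max_{j\ge2}|h(\lambda_j)|/|h(\lambda_1)|<1.
$$

## III. Detection with Strong Low Pass Filter

**PCA Method.** Let $\hat v_1$ be a unit top eigenvector of $\widehat C_y=\frac1m\sum_\ell y_\ell y_\ell^\top$, with its sign chosen so that $\hat v_1^\top c_{\sf eig}\ge0$. Define

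$$
M=\mathcal H(A)B,\qquad \overline C_y=MM^\top,\qquad \Delta=\widehat C_y-\overline C_y .
$$

Let $q_1$ be a unit top right singular vector of $M$, and let $g$ be the difference between the two largest eigenvalues of $\overline C_y$. The hypotheses below are exactly those of [3, Lemma 1].

**Theorem 1.** *Let Assumption 1 hold, and suppose that (i) $v_1^\top Bq_1\ne0$ and (ii) $\delta:=g-\|\Delta\|>0$. Put*

$$
\gamma=\eta\,\frac{\|V_{n-1}^\top Bq_1\|}{|v_1^\top Bq_1|},\qquad t=\frac{\|\Delta\|}{\delta}.
$$

*Then*

$$
\|c_{\sf eig}-\hat v_1\|\le
\begin{cases}\gamma+t,& t<1,\\ \sqrt2,& t\ge1.\end{cases} \tag{2}
$$

*In particular, $\|c_{\sf eig}-\hat v_1\|\le\gamma+\sqrt2\,t$ for every $t$.*

The proof is in Appendix A. For comparison, the inequalities in [3, Appendix A] combine to give the bound $\sqrt2(\gamma+t)$. Theorem 1 implies this for all $t$. It also removes the factor $\sqrt2$ whenever that bound is below the trivial value $\sqrt2$.

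The statement of [3, Lemma 1] differs from what is proved there. It reads

$$
\|c_{\sf eig}-\hat v_1\|\le\sqrt2\,\gamma+t. \tag{3}
$$

By (2), inequality (3) holds for all $t\notin[1,\sqrt2)$. No proof can cover any of the remaining values, as the next example shows.

**Example 1.** Take any graph, any filter satisfying Assumption 1, and $B=I$. Then $q_1=\pm v_1$ and $\gamma=0$. Let $j\ge2$ maximize $|h(\lambda_j)|$, so that $g=h(\lambda_1)^2-h(\lambda_j)^2$. Given $t\ge1$, set

$$
\epsilon=\frac{gt}{1+t}\in[g/2,\,g),\qquad \Delta=\epsilon\,(v_jv_j^\top-v_1v_1^\top).
$$

Conditions (i) and (ii) hold, and $\|\Delta\|/\delta=t$. The matrix $\overline C_y+\Delta$ is positive semidefinite, so it equals $\widehat C_y$ for suitable samples whenever $m\ge n$. Since $h(\lambda_j)^2+\epsilon\ge h(\lambda_1)^2-\epsilon$, it has $v_j$ as a top eigenvector. The error is then $\sqrt2$, which violates (3) if $t<\sqrt2$.

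For $1<t<\sqrt2$ the top eigenvalue is simple. The violation therefore persists on an open set of samples, which has positive probability when $\sigma>0$. Letting $t\downarrow1$ also shows that the coefficient $\sqrt2$ in $\gamma+\sqrt2\,t$ cannot be lowered. $\square$

The first step of Appendix A does not use condition (ii). On its own, it gives [3, Corollary 1] with the constant $\sqrt2$ replaced by $1$.

**Corollary 1.** *Under Assumption 1 and condition (i), the top left singular vector $u=Mq_1/\|M\|$ satisfies $d(u,c_{\sf eig})\le\gamma$.*

## IV. Detection with General Low Pass Filter

When $\eta$ is close to one, [3] works with the boosted filter $\widetilde{\mathcal H}(A)=\mathcal H(A)-\rho I$ of [4]. We suppose that this filter satisfies Assumption 1, with response $\tilde h$ and ratio $\tilde\eta$. If the non-negative factorization and robust PCA stages of [3] are exact, they return

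$$
\widehat Z=\Pi^\top D^{-1}Z,\qquad \widehat Z\mathbf 1=\mathbf 1,\qquad \widehat L=\widetilde{\mathcal H}(A)BD\Pi . \tag{4}
$$

Here $Z=[z_1\ \cdots\ z_m]$, the matrix $D$ is positive diagonal, and $\Pi$ is a permutation matrix. As in [3, Lemma 3], we take (4) as given and do not analyze the two stages. Let $\tilde v_1,\tilde q_1$ be a top pair of left and right singular vectors of $\widehat L$, with $\tilde v_1^\top c_{\sf eig}\ge0$.

**Assumption 2.** The entries of $Z$ are independent, have mean $\alpha>0$, and are sub-Gaussian with parameter $\sigma_z>0$.

Fix $\xi\in(0,1)$. The assertion of [3, Lemma 3] is that, for large $m$ and with probability at least $1-2k\xi$,

$$
\|\tilde v_1-c_{\sf eig}\|\le\sqrt2\,\tilde\eta\,\kappa_m\frac{\|V_{n-1}^\top B\Pi\tilde q_1\|}{|v_1^\top B\Pi\tilde q_1|},
\qquad
\kappa_m=\frac{\alpha+2\sigma_z^2\log(1/\xi)/m}{\alpha-2\sigma_z^2\log(1/\xi)/m}. \tag{5}
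$$

Note that $\kappa_m\ge1$ for large $m$, and $\kappa_m\to1$.

**Lemma 1.** *Let (4) and Assumption 2 hold, with $B^\top v_1\neq0$ and $\tau:=\sigma_z\sqrt{2\log(1/\xi)/m}<\alpha$. With probability at least $1-2k\xi$, both of the following hold.*

*(a) The error satisfies*
$$
\|\tilde v_1-c_{\sf eig}\|\le\sqrt2\,\tilde\eta\,\frac{\alpha+\tau}{\alpha-\tau}\,\frac{\|V_{n-1}^\top B\|}{\|B^\top v_1\|}.
$$

*(b) Suppose that the top singular value of $\widetilde{\mathcal H}(A)B$ is simple, and that its right singular vector $q_0$ has $v_1^\top Bq_0\ne0$ and $V_{n-1}^\top Bq_0\ne0$. If $m$ is sufficiently large, then (5) holds, even with $\kappa_m$ replaced by $1$.*

The proof is in Appendix B. In part (b), the factor $\sqrt2$ saved in Corollary 1 absorbs the effect of $D$. Some non-degeneracy condition is necessary for (5).

**Example 2.** Take the 4-cycle, whose eigenvalues are $2,0,0,-2$, with $h(\lambda)=\frac12+\frac18\lambda+\frac5{16}\lambda^2$ and $\rho=1$. The boosted responses are $1,-\frac12,-\frac12,\frac12$. Thus $\tilde\eta=\frac12$, the least value over all $\rho$. Let the two columns of $B$ be the indicators of the two sides of the bipartition, and let the entries of $Z$ be independent and uniform on $\{0,1\}$.

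By (4), $D=\mathrm{Diag}(Z\mathbf 1)$. This is proportional to $\mathrm{Diag}(1+\omega,1-\omega)$, where $\omega\to0$ in probability and $\mathbb P(\omega\ne0)\to1$. In the input basis $(1,\pm1)^\top/\sqrt2$ and the output basis $v_1,v_4$, the matrix $\widetilde{\mathcal H}(A)BD$ is proportional to

$$
\begin{pmatrix}1&\omega\\ \omega/2&1/2\end{pmatrix}.
$$

Its top left and right singular vectors are $(1,4\omega/3)^\top$ and $(1,5\omega/3)^\top$, up to $O(\omega^2)$. After division by $|\omega|$, the left side of (5) tends to $4/3$ and the right side tends to $5\sqrt2/6<4/3$. Hence (5) fails with probability tending to one. $\square$

## V. Conclusions

The PCA guarantee for blind central nodes detection follows from one application of the filter and one reflection. This argument improves the constants and proves the originally stated inequality at every noise level where it is valid. Its first step also controls the two-stage estimator, provided that the two stages are exact.

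## Appendix A: Proof of Theorem 1 and Corollary 1

The sign convention gives $\|c_{\sf eig}-\hat v_1\|=d(v_1,\hat v_1)$. By (1), this settles the case $t\ge1$.

**Step 1 (bias).** Condition (i) gives $Mq_1\ne0$. The top left singular vector $u=Mq_1/\|M\|$ is a multiple of $\mathcal H(A)Bq_1$, and the filter multiplies the $v_j$-coordinate of $Bq_1$ by $h(\lambda_j)$. Therefore

$$
\tan\angle(v_1,u)=\frac{\|V_{n-1}^\top\mathcal H(A)Bq_1\|}{|v_1^\top\mathcal H(A)Bq_1|}\le\gamma .
$$

Together with (1), this proves Corollary 1.

**Step 2 (sampling error).** Let $t<1$. We claim that $\tan\angle(u,\hat v_1)\le t$. Write $x=\pm\hat v_1=au+be$, where $a,b\ge0$ and $e\perp u$ is a unit vector. If the claim fails, there is $s\in(t,1)$ with $b>sa$. The vectors

$$
p=u+se,\qquad r=e-su
$$

are orthogonal and have squared length $1+s^2$. Moreover,

$$
x=\beta_1p+\beta_2r,\qquad \beta_1=\frac{a+sb}{1+s^2}>0,\qquad \beta_2=\frac{b-sa}{1+s^2}>0 .
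$$

The mirror image $x'=\beta_1p-\beta_2r$ is also a unit vector. Since $x$ maximizes the quadratic form of $\widehat C_y$ over unit vectors,

$$
0\le x^\top\widehat C_yx-x'^\top\widehat C_yx'=4\beta_1\beta_2\,p^\top\widehat C_yr. \tag{6}
$$

On the other hand, $u$ is a top eigenvector of $\overline C_y$ and $e\perp u$, so
$$
p^\top\overline C_yr=-s\,(u^\top\overline C_yu-e^\top\overline C_ye)\le-sg.
$$
Using $s^2\le s$ and $s>t$, we get

$$
p^\top\widehat C_yr\le-sg+(1+s^2)\|\Delta\|\le\|\Delta\|-s\delta<0 .
$$

This contradicts (6) and proves the claim.

By (1) and the two steps, $d(v_1,\hat v_1)\le d(v_1,u)+d(u,\hat v_1)\le\gamma+t$. $\blacksquare$

## Appendix B: Proof of Lemma 1

By (4), $D=\mathrm{Diag}(Z\mathbf 1)$. Hoeffding's inequality bounds the probability that a given row average of $Z$ differs from $\alpha$ by more than $\tau$ by $2e^{-m\tau^2/(2\sigma_z^2)}=2\xi$. Thus, with probability at least $1-2k\xi$,

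$$
m(\alpha-\tau)\le D_{ii}\le m(\alpha+\tau)\quad\text{for all } i. \tag{7}
$$

We work on this event.

(a) Since $0\le v_1^\top\tilde v_1\le1$, we have
$$
\|\tilde v_1-v_1\|^2\le2-2(v_1^\top\tilde v_1)^2=2\|V_{n-1}^\top\tilde v_1\|^2.
$$
The identity $\tilde v_1=\widehat L\tilde q_1/\|\widehat L\|$ and (7) give

$$
\|V_{n-1}^\top\tilde v_1\|\le\frac{\|V_{n-1}^\top\widehat L\|}{\|v_1^\top\widehat L\|}
\le\frac{\tilde\eta\,|\tilde h(\lambda_1)|\,\|V_{n-1}^\top B\|\,m(\alpha+\tau)}{|\tilde h(\lambda_1)|\,\|B^\top v_1\|\,m(\alpha-\tau)} .
$$

These two inequalities prove (a).

(b) Put $T(x)=\|V_{n-1}^\top x\|/|v_1^\top x|$, $\overline D=D/(m\alpha)$ and $q=\Pi\tilde q_1$. Then $\tilde v_1,q$ is a top singular pair of $\widetilde{\mathcal H}(A)B\overline D$. As $\overline D\to I$, every limit point of $q$ maximizes $\|\widetilde{\mathcal H}(A)Bx\|$ over unit vectors $x$, and so equals $\pm q_0$. Hence $T(B\overline Dq)$ and $T(Bq)$ both tend to $T(Bq_0)\in(0,\infty)$.

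It follows that $T(B\overline Dq)\le\sqrt2\,T(Bq)<\infty$ for all $\overline D$ in a fixed neighborhood of $I$. By (7), $\|\overline D-I\|\le\tau/\alpha$, so $\overline D$ lies in this neighborhood once $m$ is large. Corollary 1, applied to the boosted filter and the basis $B\overline D$, now gives

$$
\|\tilde v_1-c_{\sf eig}\|\le\tilde\eta\,T(B\overline Dq)\le\sqrt2\,\tilde\eta\,T(B\Pi\tilde q_1).\qquad\blacksquare
$$
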